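# A TRUST-REGION COLLOCATION ALGORITHM WITHOUT ERROR ESTIMATORS: STRONG CONVERGENCE AND WORK BOUNDS FOR ANALYTIC PDE OPTIMIZATION UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders for trust regions with adaptive stochastic collocation yields a subsequence of gradients that tends to zero. It requires exact objective values and control of the gradient error. This paper removes both requirements for a modified algorithm. We assume that the control cost is quadratic and that $N$-point collocation approximates the objective with error $O(N^{-s})$ in the $C^{1,1}$ norm on bounded sets, for some unknown $s>0$. Then the whole sequence of gradients tends to zero. If, in addition, the objective is analytic and the gradient of the tracking term is compact, then the iterates converge in norm to a stationary point, and an $\varepsilon$-stationary control is found with
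$$O\big(\varepsilon^{-1/s}+\varepsilon^{-\gamma}|\log\varepsilon|^4\big)$$
PDE solves. Here $\gamma<1$ is determined by the Łojasiewicz exponent of the limit, and the constant depends on the problem. No convexity or second-order condition is needed. When $s\gamma<1$, and so whenever $s\le1$, the entire optimization has the same order of cost as one gradient evaluation, and no deterministic method attains a smaller exponent on this problem class.

**Key words.** PDE optimization, uncertainty, stochastic collocation, trust regions, sparse grids, Łojasiewicz inequality

**AMS subject classifications.** 49M15, 65K05, 65N35, 90C15

## 1. Introduction

When the coefficients of a partial differential equation (PDE) are random, a single gradient of an expected cost requires a PDE solve at every node of a quadrature rule. An optimization algorithm must therefore decide how accurate each gradient should be, and it usually has to do so without knowing the quadrature error.

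Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [18] let a trust-region method make this decision. Their Theorem 4.3 states that $\liminf_k\|\nabla J(z_k)\|=0$ if steps are tested with exact values of the objective $J$ and the models satisfy
$$\|\nabla m_k(0)-\nabla J(z_k)\|\le\xi\min\{\|\nabla m_k(0)\|,\Delta_{k-1}\}.\tag{1.1}$$
Their implementation replaces the left side of (1.1) by a heuristic indicator. They name a rigorous estimator and the avoidance of high-fidelity objective values as open issues.

In this paper we give a trust-region algorithm that needs neither an estimator nor values of $J$. If the collocation converges at some algebraic rate $s$, the full sequence of gradients tends to zero. For analytic problems with a compact control operator, the iterates themselves converge, and an $\varepsilon$-stationary control costs at most $O(\varepsilon^{-\max\{1,1/s\}})$ PDE solves. The algorithm is given neither $s$ nor any other problem constant.

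Later trust-region methods allow inexact objective values [19], reduced models [24], nonsmooth terms [5], and adaptive tensor or finite element discretizations [13, 3]. Their convergence theory still rests on error bounds, at least up to an unknown factor. Consistent approximation schemes [22] refine the discretization when progress stalls and give stationarity of accumulation points. Multilevel collocation for optimization is studied in [17]. Work bounds comparable to the cost of one forward computation are available for convex problems; see [20] and, under strong convexity, [6]. To our knowledge, no such bound has been published for nonconvex problems with possibly degenerate stationary points.

For gradient methods, a Łojasiewicz inequality with exponent $\theta>1/2$ leads to the familiar count of $O(\varepsilon^{-\gamma})$ iterations, where $\gamma=2-1/\theta$; see [1, 4] for this type of analysis. Multiplying by the cost of a gradient gives $O(\varepsilon^{-\gamma-1/s})$ solves. Our bound replaces the sum of the two exponents by their maximum. The $\varepsilon^{-2}$ lower bound of [8] is a dimension-free worst case over smooth functions and does not apply to our setting.

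Several ingredients are borrowed. First-order corrections of coarse models come from [2, 16], level differences from [15], and the reuse of old gradient components from [7]. Normalized steps are used to control the resulting error in [11]. Our critical iterations resemble the criticality step of derivative-free optimization [10]. The new parts are their combination into an algorithm without estimators, the counting argument of Lemma A.4, and the resulting theorems.

Section 2 states the problem and Section 3 describes the collocation. Section 4 contains the algorithm, the main results, and a lower bound. Section 5 verifies the assumptions for two nonlinear equations. The convergence proofs are in the appendix.

## 2. Problem Formulation

Let $\mathcal V,\mathcal W,\mathcal Z$ be real Hilbert spaces, and let $E$ denote expectation with respect to a parameter $y\in\Gamma\subset\mathbb R^M$. For a control $z\in\mathcal Z$, the state $u=u(y;z)\in\mathcal V$ solves
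$$\mathbf A(y)u+\mathbf N(u,y)+\mathbf B(y)z+\mathbf b(y)=0\quad\text{in }\mathcal V^*.\tag{2.1}$$
Given $\alpha>0$, $\mathbf C\in\mathcal L(\mathcal V,\mathcal W)$, and $\bar w\in\mathcal W$, we minimize
$$J(z)=\frac\alpha2\|z\|^2+E[f(z,\cdot)],\qquad f(z,y)=\frac12\|\mathbf Cu(y;z)-\bar w\|_{\mathcal W}^2.\tag{2.2}$$
A *solve* is the evaluation of $f$ and $\nabla_zf$ at one pair $(z,y)$, that is, one state and one adjoint equation. For a closed ball $\mathcal B\subset\mathcal Z$ we write
$$\|\phi\|_{\mathcal B}=\max\Big\{\sup_{\mathcal B}|\phi|,\ \sup_{\mathcal B}\|\nabla\phi\|,\ \operatorname{Lip}_{\mathcal B}(\nabla\phi)\Big\}.$$

**ASSUMPTION 2.1.** *$J$ is continuously differentiable, and $\|J\|_{\mathcal B}<\infty$ for every ball $\mathcal B$.*

Convergence of the iterates and the work bound also use the following assumption.

**ASSUMPTION 2.2.**

1. *The map $z\mapsto\nabla J(z)-\alpha z$ takes bounded sets to relatively compact sets.*
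2. *For every stationary point $\bar z$ there are $\theta\in[1/2,1)$ and $C>0$ such that*
$$|J(z)-J(\bar z)|^\theta\le C\|\nabla J(z)\|\quad\text{for all $z$ near }\bar z.\tag{2.3}$$

The Łojasiewicz–Simon theorem states that (2.3) holds for some $\theta\in[1/2,1)$ if $J$ is real analytic and $\nabla^2J(\bar z)$ is Fredholm of index zero [12, Thm. 1]. The derivative of a compact map is a compact operator. Hence, for analytic $J$, part 2 follows from part 1. If $J$ is $C^2$ and $\nabla^2J(\bar z)$ is invertible, Taylor's theorem gives $\theta=1/2$.

Both assumptions can be checked on the state equation.

**PROPOSITION 2.3.** *Let $\Gamma=[-1,1]^M$, let $r\ge1$ be an integer, and suppose the following.*

- *$\mathbf B$ is compact and independent of $y$, and $\mathbf N(\cdot,y)$ is a continuous polynomial of fixed degree.*
- *$\mathbf A$, $\mathbf b$, and the coefficients of $\mathbf N$ have continuous derivatives $\partial_y^\sigma$ for $\max_i\sigma_i\le r$.*
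- *For all $\zeta\in\mathcal V^*$ and $y\in\Gamma$, the equation $\mathbf A(y)u+\mathbf N(u,y)+\zeta+\mathbf b(y)=0$ has exactly one solution, and its linearization there is invertible.*

*Then Assumptions 2.1 and 2.2 hold, and for every ball $\mathcal B$,*
$$\sup_{y\in\Gamma}\|\partial_y^\sigma f(\cdot,y)\|_{\mathcal B}<\infty\qquad\text{if }\max_i\sigma_i\le r.\tag{2.4}$$

*Proof.* Write $f(z,y)=\varphi(\mathbf Bz,y)$. By uniqueness, the implicit function theorem, and implicit differentiation, the derivatives $D_\zeta^p\partial_y^\sigma\varphi$ are continuous on $\mathcal V^*\times\Gamma$ for all $p$ and all such $\sigma$. They are therefore bounded on the compact set $\overline{\mathbf B\mathcal B}\times\Gamma$. This gives (2.4) and Assumption 2.1.

The map $\nabla J(z)-\alpha z=\mathbf B^*E[D_\zeta\varphi(\mathbf Bz,\cdot)]$ is compact because $\mathbf B^*$ is. Finally, the state equation is a polynomial equation for $u\in C(\Gamma;\mathcal V)$ with invertible linearization. By the analytic implicit function theorem, $z\mapsto u(\cdot;z)$ is analytic, and hence so is $J$. ∎

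## 3. Stochastic Collocation

### 3.1. Hierarchies of Rules

Let $E_\ell$, $\ell\ge0$, be quadrature rules with at most $c_02^\ell$ nodes. Negative weights are allowed. Define
$$J_\ell(z)=\frac\alpha2\|z\|^2+E_\ell[f(z,\cdot)],\qquad D_0=J_0,\qquad D_\ell=J_\ell-J_{\ell-1}\quad(\ell\ge1).$$

**ASSUMPTION 3.1.** *The $J_\ell$ are continuously differentiable. There is $s>0$ such that, for every ball $\mathcal B$ and some constant $A=A(\mathcal B)$,*
$$\|J-J_\ell\|_{\mathcal B}\le A2^{-s\ell}\qquad\text{for all }\ell\ge0.$$

This assumption replaces (1.1). The algorithm uses neither $s$ nor $A$.

### 3.2. Adaptive Selection of Index Sets

Let $y$ be uniformly distributed on $[-1,1]^M$. For $\mathbf i\in\mathbb N_+^M$, let $\delta^{\mathbf i}$ be the tensor product of the differences of successive nested Clenshaw–Curtis rules. A finite downward closed set $\mathcal I$ defines the sparse-grid rule $\sum_{\mathbf i\in\mathcal I}\delta^{\mathbf i}$.

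The indicator used in [18] is that of Gerstner and Griebel [14]. It sums $\|\delta^{\mathbf i}[\nabla_zf]\|$ over the neighbors of $\mathcal I$, and it can vanish while the error does not. For example, take $f=\frac12(z-b(y))^2$ with a nonzero polynomial $b\ge0$ that vanishes at all nodes of $\mathcal I$ and its neighbors.

We keep the indicator but interleave it with a fixed sequence, as suggested for interpolation in [9]. Let $\Lambda_\ell$ be the largest Smolyak set $\{|\mathbf i|_1\le q\}$ with at most $2^\ell$ nodes, and let $\mathcal I_{-1}=\emptyset$. When level $\ell$ is first needed, start from $\mathcal I_{\ell-1}\cup\Lambda_\ell$ and let the indicator, evaluated at the current control, add at most $2^\ell$ nodes. Call the resulting downward closed set $\mathcal I_\ell$ and its rule $E_\ell$. This rule has at most $2^{\ell+2}$ nodes and is built with $O(2^\ell)$ solves.

**PROPOSITION 3.2.** *If (2.4) holds, these rules satisfy Assumption 3.1 for every $s<r$, whichever indices the indicator selects.*

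*Proof.* Positivity of the one-dimensional weights and Jackson's theorem, applied one variable at a time, give the standard estimate [21]
$$|\delta^{\mathbf i}[g]|\le C2^{-r|\mathbf i|_1}\max_{\max_i\sigma_i\le r}\|\partial_y^\sigma g\|_\infty .$$
Apply it to $f(z,\cdot)$, to $\langle\nabla_zf(z,\cdot),v\rangle$, and to $\langle\nabla_zf(z,\cdot)-\nabla_zf(\tilde z,\cdot),v\rangle$. Since $\mathcal I_\ell\supset\Lambda_\ell$, we obtain
$$\|J-J_\ell\|_{\mathcal B}\le C\sum_{\mathbf i\notin\Lambda_\ell}2^{-r|\mathbf i|_1}\le Cq^{M-1}2^{-rq},$$
where $q$ is the level of $\Lambda_\ell$. Maximality of $\Lambda_\ell$ gives $2^\ell\le Cq^{M-1}2^q$, and the claim follows. ∎

## 4. Trust Regions

### 4.1. The Algorithm

The iterations are grouped in stages $n=1,2,\dots$. Let $w_n$ be the first iterate of stage $n$, and set $\bar n=n+\lceil4\log_2n\rceil$. Throughout the stage the model is
$$m_n(z)=J_n(z)+\langle v_n,z-w_n\rangle,\qquad v_n=\nabla J_{\bar n}(w_n)-\nabla J_n(w_n).\tag{4.1}$$
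In place of the Cauchy point we use the end of a descent path with up to $2^n$ short steps. Along the path, the gradient of $D_\ell$ is recomputed only once every $2^\ell$ steps.

**ALGORITHM 4.1. Multilevel Cauchy Path.**

Given $z$, a radius $\Delta$, and a tolerance $\tau$, set $x_0=z$ and $h=2^{-n}\Delta$. For $i=0,\dots,2^n-1$:

1. Set $g_i=v_n+\sum_{\ell=0}^n\nabla D_\ell(x_{i(\ell)})$, where $i(\ell)=2^\ell\lfloor i/2^\ell\rfloor$.
2. If $\|g_i\|\le\tau$, return $x_i$. Otherwise set $x_{i+1}=x_i-hg_i/\|g_i\|$.

If the loop is completed, return $x_{2^n}$.

Level $\ell$ is evaluated at most $2^{n-\ell}$ times, so the path costs at most $2c_0(n+1)2^n$ solves.

**ALGORITHM 4.2. Trust-Region Algorithm.**

Choose $z_0\in\mathcal Z$, $\Delta_{\max}>0$, and $\beta>0$. Set $k=j=0$. For $n=1,2,\dots$:

1. **Model Update.** If $J_n(z_k)>J_n(z_0)+1$, restart by setting $z_k=z_0$. Set $w_n=z_k$, form $m_n$, and replace $j$ by $\min\{j,n\}$.
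2. **Iterations.** Repeat the following $n^3$ times, increasing $k$ by one each time.

   **Step Computation.** Set
   $$j_k=j,\qquad\tau_k=2^{-j},\qquad\Delta_k=\min\{\Delta_{\max}2^{-\sqrt j},\ 2^n\tau_k/\beta\}.$$
   Compute $z_k^+$ by Algorithm 4.1 from $(z_k,\Delta_k,\tau_k)$. Set $\mathrm{red}_k=m_n(z_k)-m_n(z_k^+)$.

   **Step Acceptance and Trust-Region Update.**
   - *Successful:* if $\mathrm{red}_k\ge\frac12\tau_k\Delta_k$ and $\frac\alpha2\|z_k^+\|^2\le|J_n(z_0)|+2$, set $z_{k+1}=z_k^+$ and $j\leftarrow\max\{j-1,0\}$.
   - *Critical:* if $0\le\mathrm{red}_k<\frac12\tau_k\Delta_k$ and $\|\nabla m_n(z_k^+)\|\le2\tau_k$, set $z_{k+1}=z_k$ and $j\leftarrow j+1$.
   - *Unsuccessful:* otherwise set $z_{k+1}=z_k$ and $\beta\leftarrow2\beta$.
3. **Output.** Let $\hat z_n=z_k^+$ for a critical iteration $k$ of this stage with the smallest $\tau_k$. If the stage has no critical iteration, let $\hat z_n=w_n$.

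The restart and the bound on $\|z_k^+\|$ guard against coarse models with negative weights, which may be unbounded below. The factor $2^{-\sqrt j}$ keeps quadrature errors from pushing the iterates along a continuum of stationary points.

Any other step of length at most $\Delta_k$ and cost $O(n2^n)$, such as a truncated Newton step, may be tried first and used if it makes the iteration successful or critical. The proofs are unchanged.

Stages $1,\dots,n$ use $O(n^42^n)$ solves in total. This includes the model updates, since $2^{\bar n}\le2n^42^n$.

### 4.2. Convergence and Work

**THEOREM 4.3.** *Under Assumptions 2.1 and 3.1, the iterates of Algorithm 4.2 are bounded, $J(z_k)$ converges, and*
$$\lim_{k\to\infty}\|\nabla J(z_k)\|=0.$$

**THEOREM 4.4.** *Let Assumptions 2.1, 2.2, and 3.1 hold.*

1. *We have $\sum_k\|z_{k+1}-z_k\|<\infty$. The sequences $\{z_k\}$ and $\{\hat z_n\}$ converge in norm to the same stationary point $z_*$.*
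2. *Let (2.3) hold at $z_*$ with exponent $\theta$, and set $\gamma=2-1/\theta\in[0,1)$. There is a constant $C$, depending on the problem and the run, with the following property. For each $\varepsilon\in(0,1/2)$ there is a stage $n(\varepsilon)$ such that $\|\nabla J(\hat z_n)\|\le\varepsilon$ for all $n\ge n(\varepsilon)$, and stages $1,\dots,n(\varepsilon)$ use at most*
$$C\big(\varepsilon^{-1/s}+\varepsilon^{-\gamma}|\log\varepsilon|^4\big)\tag{4.2}$$
*solves.*

*In particular, the work is always $O(\varepsilon^{-\max\{1,1/s\}})$. It is $O(\varepsilon^{-1/s})$ if $s\gamma<1$, which holds whenever $s\le1$ or $\theta=1/2$.*

Both theorems are proved in the appendix.

### 4.3. A Lower Bound

The exponent $1/s$ cannot be reduced, even if the constant may depend on the problem. The argument is the classical one for quadrature; compare [23, Ch. 10]. Let $\mathcal Z=\mathbb R$, let $y$ be uniform on $[-1,1]$, and consider
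$$u=z-b(y),\qquad J(z)=\tfrac12z^2+\tfrac12E[u^2],\qquad J'(z)=2z-E[b].\tag{4.3}$$
If $b$ lies in the Hölder space $C^s[-1,1]$, then Assumptions 2.1 and 2.2 hold. By Jackson's theorem, the Clenshaw–Curtis rules satisfy Assumption 3.1 with this $s$.

**PROPOSITION 4.5.** *Let $s>0$. Consider any deterministic algorithm for (4.3) that chooses its solves adaptively and proposes a control $z^{(N)}$ after $N$ solves. There are $b\in C^s[-1,1]$ and $c>0$ such that $|J'(z^{(N)})|\ge cN^{-s}/\log N$ for infinitely many $N$.*

*Proof.* A solve reveals only one value of $b$. Given $N$ nodes, split $[-1,1]$ into $2N$ equal intervals and place scaled smooth bumps in $N$ intervals with no interior node. This yields a function $\psi$ that vanishes at the nodes, with $\|\psi\|_{C^s}\le1$ and $E[\psi]=c_sN^{-s}$.

Set $N_i=2^{2^i}$ and $b_0=0$. Let $\psi_i$ be such a function for the first $N_i$ nodes that the algorithm selects on $b_{i-1}$, and let $\tilde z_i$ be the control it then proposes. Set $b_i=b_{i-1}\pm2^{-i}\psi_i$, with the sign chosen so that
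$$|2\tilde z_i-E[b_i]|\ge c_s2^{-i}N_i^{-s}.$$
The $b_i$ converge in $C^s$ to some $b$. By induction, every $\psi_l$ with $l\ge i$ vanishes at those $N_i$ nodes. Hence the algorithm proposes $z^{(N_i)}=\tilde z_i$ on $b$ as well. Finally, $|E[b-b_i]|\le c_s2^{-i}N_i^{-2s}$ and $2^i=\log_2N_i$. ∎

## 5. Examples

In both examples $\mathcal V=H_0^1(D)$ and $\mathcal Z=L^2(D)$. Up to sign, $\mathbf B$ is the compact embedding of $L^2(D)$ into $H^{-1}(D)$. We use the rules of Section 3.2.

### 5.1. A Semilinear Elliptic Equation

Let $D$ be a bounded Lipschitz domain of dimension at most three, and consider
$$-\nabla\cdot(a(y)\nabla u)+u^3=z.$$
Suppose that $a\ge a_{\min}>0$ and that $a:\Gamma\to L^\infty(D)$ has continuous mixed derivatives of order $r$ in each variable. The operator is strongly monotone and its linearization is coercive. Propositions 2.3 and 3.2 apply, so Theorem 4.4 holds for every $s<r$.

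### 5.2. Steady Burgers' Equation

The example in [18, Sec. 5.2] is $-\nu(y)u''+uu'=z+g(y)$ on $D=(0,1)$. The viscosity $\nu>0$, the source $g$, and the Dirichlet data are analytic in $y$. After lifting the boundary data, the nonlinearity is quadratic. For each right side in $H^{-1}(D)$, a solution exists by the energy estimate with a lifting of small $L^2$ norm, as in [18, Sec. 5.2.1].

The difference of two solutions, and likewise any element of the kernel of the linearization, is a function $w\in H_0^1(D)$ with $-\nu w''+(aw)'=0$ for some continuous $a$. Thus $\nu w'-aw$ equals a constant $c$, and
$$w(x)=\frac c\nu\,e^{P(x)}\int_0^xe^{-P(t)}\,dt,\qquad P'=a/\nu.$$
The condition $w(1)=0$ forces $w=0$. So the solution is unique, and the linearization is invertible by the Fredholm alternative.

Theorem 4.4 therefore holds for every $s$. The iterates converge, and the work is $o(\varepsilon^{-1})$. If the Hessian at the limit is invertible, the work is $O(\varepsilon^{-\delta})$ for every $\delta>0$.

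## 6. Conclusions

Under an algebraic quadrature rate that the algorithm need not know, trust-region collocation can be made convergent without error estimators or exact objective values. For analytic problems with compact control operator the iterates converge in norm, and the exponent in the work bound is optimal whenever $s\gamma\le1$.

These results concern Algorithm 4.2, not the unmodified algorithm of [18]. The constant in (4.2) is not uniform over problems, and the algorithm does not certify when a given accuracy has been reached. Spatial discretization is not counted, and no numerical experiments are reported. We do not claim that the second term of (4.2) is necessary when $s\gamma\ge1$.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] N. Alexandrov, J. E. Dennis Jr., R. M. Lewis, and V. Torczon, *A trust region framework for managing the use of approximation models in optimization*, Struct. Optim., 15 (1998), pp. 16–23.

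[3] H. Antil, R. J. Baraldi, R. Khandelwal, and D. P. Kouri, *An online adaptive finite-element method for nonsmooth PDE-constrained optimization*, arXiv:2604.24065.

[4] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[5] R. J. Baraldi and D. P. Kouri, *A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations*, Math. Program., 201 (2023), pp. 559–598.

[6] N. Baumgarten, P. A. Guth, D. Schneiderhan, and T. Vanzan, *Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization*, arXiv:2606.09291.

[7] D. Blatt, A. O. Hero, and H. Gauchman, *A convergent incremental gradient method with a constant step size*, SIAM J. Optim., 18 (2007), pp. 29–51.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

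[9] A. Chkifa, A. Cohen, and C. Schwab, *High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs*, Found. Comput. Math., 14 (2014), pp. 601–633.

[10] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, 2009.

[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang, *SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator*, NeurIPS, 2018.

[12] P. M. N. Feehan and M. Maridakis, *Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces*, J. Reine Angew. Math., 765 (2020), pp. 35–67.

[13] S. Garreis and M. Ulbrich, *A fully adaptive method for the optimal control of semilinear elliptic PDEs under uncertainty using low-rank tensors*, arXiv:2612.16997.

[14] T. Gerstner and M. Griebel, *Dimension-adaptive tensor-product quadrature*, Computing, 71 (2003), pp. 65–87.

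[15] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[16] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

[17] D. P. Kouri, *A multilevel stochastic collocation algorithm for optimization of PDEs with uncertain coefficients*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 55–81.

[18] D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders, *A trust-region algorithm with adaptive stochastic collocation for PDE optimization under uncertainty*, SIAM J. Sci. Comput., 35 (2013), pp. A1847–A1879.

[19] D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders, *Inexact objective function evaluations in a trust-region algorithm for PDE-constrained optimization under uncertainty*, SIAM J. Sci. Comput., 36 (2014), pp. A3011–A3029.

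[20] F. Nobile and T. Vanzan, *Multilevel quadrature formulae for the optimal control of random PDEs*, arXiv:2407.06678.

[21] E. Novak and K. Ritter, *High-dimensional integration of smooth functions over cubes*, Numer. Math., 75 (1996), pp. 79–97.

[22] O. Pironneau and E. Polak, *Consistent approximations and approximate functions and gradients in optimal control*, SIAM J. Control Optim., 41 (2002), pp. 487–510.

[23] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[24] M. J. Zahr, K. T. Carlberg, and D. P. Kouri, *An efficient, globally convergent method for optimization under uncertainty using adaptive model reduction and sparse grids*, SIAM/ASA J. Uncertain. Quantif., 7 (2019), pp. 877–912.

## Appendix A. Convergence Proof

We first show that the path makes an iteration successful or critical once $\beta$ is large enough. We then establish monotonicity and prove Theorem 4.3. Finally, we show that every late stage reaches a small tolerance, which gives Theorem 4.4.

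Assumptions 2.1 and 3.1 are in force throughout. The constants $C,c>0$ do not depend on $k$, $n$, or $j$, and $n$ denotes the stage of iteration $k$.

Since $J_n(z_0)$ converges, the number
$$R=\max\Big\{\|z_0\|,\ \sup_n\big(2(|J_n(z_0)|+2)/\alpha\big)^{1/2}\Big\}$$
is finite. The acceptance test gives $\|z_k\|\le R$. All paths therefore lie in the ball $\mathcal B$ of radius $R+\Delta_{\max}$ about the origin. Put
$$a_\ell=\operatorname{Lip}_{\mathcal B}(\nabla D_\ell)\le C2^{-s\ell},\qquad L_n=\sum_{\ell=0}^n2^\ell a_\ell.$$
We have $\|v_n\|\le2A2^{-sn}$ and
$$\nabla(m_n-J)(x)=\nabla(J_n-J)(x)-\nabla(J_n-J)(w_n)+\nabla(J_{\bar n}-J)(w_n).$$
Hence, for $x\in\mathcal B$,
$$|m_n(x)-J(x)|\le C2^{-sn},\tag{A.1}$$
$$\|\nabla m_n(x)-\nabla J(x)\|\le A2^{-s\bar n}+A2^{-sn}\|x-w_n\|\le C2^{-sn}.\tag{A.2}$$

**LEMMA A.1.** *If $\beta\ge2L_n$ at iteration $k$, then either $\mathrm{red}_k\ge\frac12\tau_k\Delta_k$, or both $\mathrm{red}_k\ge0$ and $\|\nabla m_n(z_k^+)\|\le2\tau_k$.*

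*Proof.* The step length satisfies $h\le\tau_k/\beta$. Let $x=x_i$, or let $x$ lie on a completed segment $[x_i,x_{i+1}]$. Then $\|x-x_{i(\ell)}\|\le2^\ell h$ for every $\ell$, so
$$\|\nabla m_n(x)-g_i\|\le\sum_{\ell=0}^na_\ell2^\ell h=L_nh\le\tau_k/2.$$
A step is taken only if $\|g_i\|>\tau_k$, and it then lowers $m_n$ by at least $h\tau_k/2$. If all $2^n$ steps are taken, the first alternative holds. Otherwise the path returns some $x_i$ with $\|g_i\|\le\tau_k$, and the second alternative holds. ∎

**LEMMA A.2.** *There are finitely many restarts. After the last one, and for a suitable constant $C_1$, the quantity*
$$\Psi_k=m_n(z_k)+C_12^{-sn}$$
*is nonincreasing and drops by at least $\frac12\tau_k\Delta_k$ at each successful iteration. Moreover, $\Psi_k$ and $J(z_k)$ have the same finite limit $J_*$.*

*Proof.* Within a stage, the monotonicity statements follow from the acceptance test. By (A.1), $m_{n+1}\le m_n+C2^{-sn}$ on $\mathcal B$. If $C_1(1-2^{-s})\ge C$, then $\Psi_k$ does not increase at a change of stage without restart.

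Suppose stage $n$ begins with a restart. Until the next restart, $\Psi_k\le J(z_0)+C2^{-sn}$. At the restart test of a later stage $p$, this gives $J_p(z_k)-J_p(z_0)\le C2^{-sn}$. If $n$ is large, no further restart can occur. The last claim follows from $J\ge0$ and (A.1). ∎

**LEMMA A.3.** *Throughout stage $n$ we have $\beta\le2^n\mu_n$, where*
$$\mu_n=C2^{-n}\sum_{\ell=0}^n2^{(1-s)\ell}.$$
*Stages $1,\dots,n$ contain at most $Cn$ unsuccessful iterations, and $\Delta_k\ge c\tau_k$ for all $k$.*

*Proof.* Choose $n_0$ so that the right side of (A.1) is at most one for $n\ge n_0$. In such a stage, $\mathrm{red}_k\ge0$ implies
$$\tfrac\alpha2\|z_k^+\|^2\le J(z_k^+)\le m_n(z_k^+)+1\le m_n(w_n)+1\le J_n(z_0)+2.$$
By Lemma A.1, an iteration in this stage can be unsuccessful only if $\beta<2L_n$. As $L_n$ is nondecreasing, $\beta$ never exceeds the larger of $4L_n$ and its value at the start of stage $n_0$. This proves $\beta\le2^n\mu_n$.

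The sequence $\mu_n$ tends to zero, so $\beta\le C2^n$. Each unsuccessful iteration doubles $\beta$, which gives the count. The bound on $\Delta_k$ follows from $\beta\le C2^n$ and $\sqrt j\le j$. ∎

*Proof of Theorem 4.3.* By Lemmas A.2 and A.3, the sum of $\tau_k^2$ over successful iterations is finite.

Fix an integer $\bar\jmath$. Eventually $n>\bar\jmath$, and no iteration with $j_k\le\bar\jmath+1$ is successful. From then on, $j$ cannot pass from above $\bar\jmath$ to a value at most $\bar\jmath$. While $j\le\bar\jmath$, each iteration is unsuccessful or raises $j$. By Lemma A.3, infinitely many iterations are not unsuccessful, so $j$ eventually exceeds $\bar\jmath$. Thus
$$j_k\to\infty,\qquad\tau_k\to0,\qquad\Delta_k\to0.\tag{A.3}$$
In particular, there are infinitely many critical iterations.

For large $k$, let $k'$ be the last critical iteration with $k'\le k$. Then $k'\to\infty$, and the criticality test and (A.2) give $\nabla J(z_{k'}^+)\to0$. The successful iterations strictly between $k'$ and $k$ have distinct values of $j$, all at least $j_k$. Therefore
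$$\|z_k-z_{k'}^+\|\le\Delta_{k'}+\Delta_{\max}\sum_{j\ge j_k}2^{-\sqrt j}\to0.$$
Since $\nabla J$ is Lipschitz on $\mathcal B$, we conclude that $\nabla J(z_k)\to0$. ∎

The next lemma is the main step toward the work bound. It shows that each tolerance above a certain threshold can be critical only a bounded number of times in a run with fixed $\beta$. We read $\mu_n^{1/\gamma}$ as zero when $\gamma=0$.

**LEMMA A.4.** *Let $\theta\in[1/2,1)$ and $\gamma=2-1/\theta$. Suppose that*
$$|J(z_k^+)-J_*|^\theta\le C\|\nabla J(z_k^+)\|\quad\text{for all large }k.\tag{A.4}$$
*Let $e_n\to0$ satisfy $e_n\ge2^{-Cn}$ and bound $\|\nabla m_n-\nabla J\|$ on all segments $[z_k,z_k^+]$ of stage $n$. Then every sufficiently late stage contains a critical iteration with*
$$\tau_k\le2\max\{4e_n,\mu_n^{1/\gamma}\}.$$
*Consequently, $\|\nabla J(\hat z_n)\|\le C(e_n+\mu_n^{1/\gamma})$ for large $n$.*

*Proof.* Let $j_*$ be the largest integer with $2^{-j_*}\ge\max\{4e_n,\mu_n^{1/\gamma}\}$. For large $n$ we have $1\le j_*\le Cn$ and $\mu_n\le1$. Suppose that stage $n$ has no critical iteration with $j_k\ge j_*$.

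The stage has $n^3$ iterations, of which at most $Cn$ are unsuccessful. It therefore contains a run of at least $cn^2$ consecutive iterations none of which is unsuccessful. On this run $\beta$ is constant, so $\Delta_k=\Delta(j_k)$ for a fixed function $\Delta(\cdot)$. By (A.3), every iteration of the run changes $j$ by exactly one.

The stage starts with $j\le n$. By our supposition, $j\le\max\{n,j_*\}$ throughout the stage, and every iteration of the run with $j>j_*$ is successful. After discarding at most $n$ initial iterations, we may thus assume that $j\le j_*$ on the whole run.

For $j\le j_*$ and $\tau=2^{-j}$ we have $\tau^\gamma\ge\mu_n$, hence $2^n\tau/\beta\ge\tau^{1-\gamma}$. Also $2^{-\sqrt j}\ge c2^{-(1-\gamma)j}$, because $\gamma<1$. Therefore
$$\Delta(j)\ge c\tau^{1-\gamma},\qquad\Delta(j+1)\ge\tfrac12\Delta(j).\tag{A.5}$$

Since $e_n\le\tau_k/4$, a successful iteration of the run satisfies
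$$J(z_k)-J(z_{k+1})\ge\mathrm{red}_k-e_n\Delta_k\ge\tfrac14\tau_k\Delta_k.\tag{A.6}$$
So the true objective $J(z_k)$ is nonincreasing on the run.

A critical iteration with $j_k=j$ satisfies
$$\|\nabla J(z_k^+)\|\le3\tau,\qquad|J(z_k)-J(z_k^+)|\le\mathrm{red}_k+e_n\Delta(j)\le\tau\Delta(j).$$
Using (A.4), $1/\theta=2-\gamma$, and (A.5), we obtain
$$|J(z_k)-J_*|\le\tau\Delta(j)+C\tau^{2-\gamma}\le C\tau\Delta(j).\tag{A.7}$$

Between two critical iterations with the same value $j$ there is a successful iteration with value $j+1$. By (A.5) and (A.6), it lowers $J$ by at least $\tau\Delta(j)/16$. Comparison with (A.7) shows that each $j$ occurs in at most $C$ critical iterations of the run.

The run thus has at most $Cj_*$ critical iterations. Since $0\le j\le j_*$, it has at most $Cj_*+j_*$ successful ones. Its length is $O(n)$, which contradicts the lower bound $cn^2-n$ for large $n$.

The bound on $\nabla J(\hat z_n)$ follows from the definition of $\hat z_n$ and the criticality test. ∎

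*Proof of Theorem 4.4.* We apply Lemma A.4 twice, first with a crude error bound and then with a sharp one.

*Step 1: a uniform Łojasiewicz inequality.* Write
$$\alpha z_k=\nabla J(z_k)-\big(\nabla J(z_k)-\alpha z_k\big).$$
By Theorem 4.3 and Assumption 2.2(1), the sequence $\{z_k\}$ is relatively compact. Its cluster set $K$ is compact and consists of stationary points with value $J_*$. By (A.3), $\operatorname{dist}(z_k^+,K)\to0$. Cover $K$ by finitely many neighborhoods on which (2.3) holds and $|J-J_*|\le1$. Taking the largest of their exponents gives (A.4).

*Step 2: convergence of the iterates.* Apply Lemma A.4 with $e_n=C2^{-sn}$, as permitted by (A.2). Since $\mu_n$ decays exponentially, there is $c_1\in(0,\min\{s,1\})$ such that every late stage $n$ has a critical iteration $k(n)$ with $\tau_{k(n)}\le2^{-c_1n}$. The criticality test, (A.1), (A.2), and (A.4) then give
$$\Psi_{k(n)}-J_*\le C2^{-c_1n}.$$
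By Lemmas A.2 and A.3, every successful iteration $k\ge k(n)$ satisfies
$$c\tau_k^2\le\Psi_k-\Psi_{k+1}\le\Psi_{k(n)}-J_*\le C2^{-c_1n}.$$
After $k(n)$, the tolerance can increase in only two ways. It doubles after a successful iteration, or it is raised to $2^{-p}$ at the start of a stage $p>n$. Hence $\tau_k\le C2^{-c_1n/2}$ for all $k\ge k(n)$, and in particular throughout stage $n+1$.

It follows that $j_k\ge c_2n$ throughout every late stage $n$, for some $c_2>0$. Therefore
$$\sum_{k\text{ in stage }n}\Delta_k\le r_n:=\Delta_{\max}\,n^3\,2^{-\sqrt{c_2n}}.\tag{A.8}$$
Since $\sum_nr_n<\infty$, the iterates have finite length and converge to some $z_*$. This point is stationary by Theorem 4.3. Also $\|\hat z_n-w_n\|\le r_n$, so $\hat z_n\to z_*$. This proves part 1.

*Step 3: the work bound.* Now $z_k^+\to z_*$, so (A.4) holds with the exponent $\theta$ at $z_*$. Put $W_n=n^42^n\le2^{\bar n}$. By (A.8), all segments of stage $n$ lie within distance $r_n$ of $w_n$. Since $r_n$ decays faster than any power of $n$, (A.2) bounds the gradient error on these segments by
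$$A2^{-s\bar n}+A2^{-sn}r_n\le CW_n^{-s}.$$
Lemma A.4 with $e_n=CW_n^{-s}$ gives
$$\|\nabla J(\hat z_n)\|\le C\big(W_n^{-s}+\mu_n^{1/\gamma}\big).$$
If $s\le1$, then $\mu_n\le Cn2^{-sn}$, and $\gamma<1$ implies $\mu_n^{1/\gamma}\le CW_n^{-s}$. If $s>1$, then $\mu_n\le C2^{-n}$. In both cases there is $n_1$ such that
$$\|\nabla J(\hat z_n)\|\le C\big(W_n^{-s}+2^{-n/\gamma}\big)\qquad\text{for }n\ge n_1,$$
with the last term absent when $\gamma=0$.

Let $n(\varepsilon)$ be the first $n\ge n_1$ at which both terms on the right, including the constant, are at most $\varepsilon/2$. Both terms decrease in $n$, so all later outputs are $\varepsilon$-stationary as well. Minimality of $n(\varepsilon)$ and $W_{n+1}\le32W_n$ give
$$W_{n(\varepsilon)}\le C\big(\varepsilon^{-1/s}+\varepsilon^{-\gamma}|\log\varepsilon|^4\big).$$
Stages $1,\dots,n(\varepsilon)$ use $O(W_{n(\varepsilon)})$ solves, which proves (4.2). ∎
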